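# Higher-Order Quasi-Monte Carlo from Random Samples and the Hardness of Lattice Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrepancy-based quasi-Monte Carlo (QMC) methods select $n$ equally weighted points from a pool of independent samples. In high dimension their error guarantees stop at order $1/n$, however smooth the integrand is. We show that this barrier is computational.

Consider the Korobov space with smoothness $\alpha$ and weights $j^{-a}$. We prove that from $(1+\varepsilon)n$ samples one can select $n$ distinct points with root-mean-square error $n^{-\min(\alpha,a)-1/2+o(1)}$, uniformly in the dimension $d$. No pool of polynomial size allows a better exponent. However, any polynomial-time selection with error $\mathrm{poly}(d)\,n^{-1-\eta}$, even for the functions $\cos 2\pi x_j$ alone, would approximate the shortest independent vectors problem in worst-case lattices within a polynomial factor. When points may be repeated, we prove the converse as well. Thus $1/n$ is the polynomial-time limit exactly when this lattice problem is hard.

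## 1 Introduction

We study the approximation of $\int_{[0,1)^d}f$ by the average of $f$ over a multiset $A$ of $n$ points, with error

$$\mathsf{err}(A,f):=\frac1n\sum_{x\in A}f(x)-\int_{[0,1)^d} f(x)\,dx .$$

*Monte Carlo (MC) methods* use independent uniform points. Their root-mean-square error is $\sigma(f)/\sqrt n$, where $\sigma(f)$ is the standard deviation of $f$. *Quasi-Monte Carlo methods* converge faster for smooth $f$, but classically they require the freedom to place every point.

### 1.1 Quasi-Monte Carlo from Random Samples

Combinatorial discrepancy removes that requirement. Bansal and Jiang [BJ25] repeatedly halve $n^2$ independent samples with subgaussian colorings. They obtain error $\widetilde O_d(\sigma_{\mathsf{SO}}(f)/n)$, where the *smoothed-out variation* $\sigma_{\mathsf{SO}}$ measures half a mixed derivative. Ezeunala, Jha and Jiang [EJJ26] reach the same bound from $(1+\varepsilon)n$ samples, building on online thinning [DFGR19]. Related methods appear in kernel thinning [DM24] and experimental design [HSSZ24].

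### 1.2 Selection in High Dimension

The bounds of [BJ25, EJJ26] hide factors $(\log n)^{O(d)}$. Chen, Jiang and Kirk [CJK25] carry the method over to weighted spaces [SW98] and to functions of low effective dimension. For weights $\gamma_j=j^{-a}$ with $a>1/2$, their error is $\sqrt{d\log d}\;n^{-1+o(1)}$. In their experiments the method beats MC but trails scrambled Sobol' points, and they leave this gap for future work.

There is also a gap in the exponents. Freely placed points benefit from additional smoothness, with dimension-free constants [KKNU19, DGS22]. None of the selection guarantees above passes $1/n$. This raises two questions. Does a high-dimensional random sample contain a higher-order QMC rule? If it does, can the rule be found?

### 1.3 Our Contributions

For $\alpha,a>0$, the weighted Korobov seminorm is

$$\|f\|_{\alpha,a}^2:=\sum_{k\in\mathbb Z^d\setminus\{0\}}|\widehat f(k)|^2\prod_{j:\,k_j\ne0}j^{2a}|k_j|^{2\alpha}.$$

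For $\alpha=1/2$ it is bounded by the weighted smoothed-out variation of [CJK25].

A *selection rule* receives $N$ independent uniform samples and returns a multiset $A$ of $n$ of them. It may be randomized, and it does not see $f$. An exponent $\rho$ is *attainable* if there are constants $c,C$ and rules with $N\le(nd)^c$ such that

$$\big(\mathbb E\,\mathsf{err}(A,f)^2\big)^{1/2}\le Cn^{-\rho}\|f\|_{\alpha,a}\qquad\text{for all } n\ge2,\ d\ge1,\ f .$$

Let $\rho^*(\alpha,a)$ be the supremum of the attainable exponents. Let $\rho^{\rm poly}(\alpha,a)$ be the supremum for randomized algorithms that run in time $\mathrm{poly}(n,d)$.

In the *shortest independent vectors problem* (SIVP), the input is a rational basis of a full-rank lattice $\mathcal L\subset\mathbb R^M$. The task is to find $M$ linearly independent lattice vectors whose maximum length is close to its least possible value $\lambda_M(\mathcal L)$. We say that *SIVP is easy* if, for some constant $c$, a randomized polynomial-time algorithm achieves length $M^c\lambda_M(\mathcal L)$ with probability $2/3$ on every input. That SIVP is not easy is a standard assumption of lattice cryptography.

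**Theorem 1.1 (Optimal exponents).** *Let $\beta=\min\{\alpha,a\}$.*

1. *$\rho^*(\alpha,a)=\beta+\frac12$. For every fixed $\varepsilon\in(0,1)$, each smaller exponent is attained by an unbiased rule that selects distinct points from $\lfloor(1+\varepsilon)n\rfloor$ samples.*
2. *$\rho^{\rm poly}(\alpha,a)\ge\min\{1,\beta+\frac12\}$, again with distinct points.*
3. *Equality holds in part 2 for all $\alpha,a$ if and only if SIVP is not easy.*

Part 3 follows from a dichotomy: any polynomial improvement on $1/n$, for the simplest integrands, yields arbitrarily high orders of convergence.

**Theorem 1.2 (The $1/n$ barrier).** *The following are equivalent.*

* *(a) For some $C,c,\eta>0$, a polynomial-time selection rule has root-mean-square error at most $Cd^{\,c}n^{-1-\eta}$ on each of $\cos2\pi x_1,\dots,\cos2\pi x_d$, for all $n$ and $d$.*
* *(b) SIVP is easy.*
* *(c) For some $c'>0$, we have $\rho^{\rm poly}(\alpha,a)\ge c'\min\{\alpha,a\}$ for all $\alpha,a$.*

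The implication (a)⇒(b) covers every selection rule, including those that return distinct points. The rule that proves (b)⇒(c) uses repetitions, although only among $n^{3/4}$ of its points.

**Closest earlier work.** Vafa and Vaikuntanathan [VV25] derived the hardness of balancing random Gaussian or uniform vectors from worst-case lattice problems, following [Ajt96, MR07]. Our proof of (a)⇒(b) adapts the route through short integer solutions that they sketch. They also ask whether lattice algorithms can be used in the opposite direction. Our converse does so for integer multiplicities, though not for their $\pm1$ problem. Part 2 of Theorem 1.1 is a routine variant of [BJ25, CJK25], included to match the lower bound.

To our knowledge, part 1 and the equivalence are new. The main tool for part 1 is a way to simulate a rule built from *dependent* pairs of points inside an *independent* sample. It rests on the Kahn–Kalai theorem [FKNP21, PP24, Bel23].

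**Roadmap.** Section 2 constructs the selection rules, and Section 3 applies them to low effective dimension. Section 4 gives the two reductions, and Section 5 discusses open questions. The proofs are in Appendix A.

## 2 The Construction for Weighted Spaces

### 2.1 Notation

We identify $[0,1)^d$ with the torus $\mathbb T^d$ and write $e_k(x)=e^{2\pi i\langle k,x\rangle}$. Euclidean length is $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$ or $d$.

**Hyperbolic crosses.** For $k\neq 0$ put $H(k)=\prod_{j:k_j\ne0}j|k_j|$, and let $\Lambda_R=\{k\ne0:H(k)\le R\}$. For every $\delta>0$,

$$\|f\|_{\alpha,a}^2\ge\sum_{k\ne0}|\widehat f(k)|^2H(k)^{2\beta},\qquad \sum_{k\ne0}H(k)^{-1-\delta}\le e^{2\zeta(1+\delta)^2}. \tag{1}$$

The second bound follows by factoring the sum over coordinates. Hence $|\Lambda_R|\le C_\delta R^{1+\delta}$, and in particular $|\Lambda_R|\le225R^2$. Every $k\in\Lambda_R$ has $\|k\|_1\le R^2$.

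**Features.** Let $\Lambda=-\Lambda$ be a set of $m$ nonzero frequencies. Define $\Phi:\mathbb T^d\to\mathbb R^m$ by listing $\sqrt2\cos2\pi\langle k,x\rangle$ and $\sqrt2\sin2\pi\langle k,x\rangle$ for each pair $\pm k\in\Lambda$. Then $|\Phi(x)|^2=m$, $\int\Phi=0$ and $\int\Phi\Phi^\top=I$.

A uniform $\omega\in\{1,\dots,2m\}^d$ is orthogonal to a given $k\ne0$ with probability at most $1/(2m)$. We can therefore fix $\omega\in\mathbb Z^d$ with

$$1\le|\langle k,\omega\rangle|\le2m\|k\|_1\qquad(k\in\Lambda). \tag{2}$$

### 2.2 Cancelling a Prescribed Set of Frequencies

The following theorem holds for arbitrary frequency sets, so it also applies to weights that are not of product form.

**Theorem 2.1.** *Let $\kappa\ge1$, $\varepsilon\in(0,1)$ and $n\ge n_0(\kappa,\varepsilon)$. Suppose $\Lambda\subset\mathbb Z^d\setminus\{0\}$ is symmetric, $\|k\|_1\le n^\kappa$ on $\Lambda$, and $|\Lambda|\le c_\kappa\varepsilon^2n/\log^5n$. Then an unbiased rule selects $n$ distinct points from $\lfloor(1+\varepsilon)n\rfloor$ samples so that, for every $f\in L^2$,*

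$$\mathbb E\,\mathsf{err}(A,f)^2\le n^{-\kappa}\sum_{k\in\Lambda}|\widehat f(k)|^2+\frac Cn\sum_{k\notin\Lambda\cup\{0\}}|\widehat f(k)|^2 .$$

*The constant $C$ is absolute.*

We first build an ideal rule that is allowed to draw *pairs* of nearby points. Each block of pairs cancels, in expectation, the error left by the preceding block. It leaves a new error on a finer scale. The feedback is in the spirit of the self-balancing walk [ALS21].

Let $W_l$ be the diagonal matrix whose entries for $\pm k$ equal $w_l(k)=\min\{1,2^{-l}|\langle k,\omega\rangle|\}$. Let $c_0>0$ be the infimum over $x>0$ of $\frac12\big(1-\frac{\sin4\pi x}{4\pi x}\big)/\min\{1,x\}^2$.

**Algorithm 1 (PairedRounding).** The parameters are integers $L,b\geq 1$ with $n':=(L+1)b\le n$.

1. Draw $n-n'$ independent uniform points, called the *bulk*. Split the other $n'$ indices into blocks $B_0,\dots,B_L$ of size $b$.
2. For each $i\in B_l$, independently draw uniform $y_i\in\mathbb T^d$ and $t_i\in[0,2^{-l}]$. Set
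$$x_i^\pm=y_i\pm t_i\omega,\qquad u_i=\tfrac12\big(\Phi(x_i^+)+\Phi(x_i^-)\big),\qquad v_i=\tfrac12\big(\Phi(x_i^+)-\Phi(x_i^-)\big).$$
3. Let $V_l$ have columns $v_i$, $i\in B_l$, and put $G_l=V_lV_l^\top$. Call block $l$ *good* if $\frac12c_0bW_l^2\preceq G_l\preceq8\pi^2bW_l^2$. Put $K_l=V_l^\top G_l^{-1}$ if it is good, and $K_l=0$ otherwise.
4. Put $r_0=\sum_{x\in\rm bulk}\Phi(x)+\sum_{i\in B_1\cup\dots\cup B_L}u_i$ and $U=\sum_{i\in B_0}u_i$.
5. For $l=0,\dots,L$:
   * Obtain $p_l$ by clipping the entries of $-K_lr_l$ to $[-1,1]$.
   * Draw a vector $\chi_l$ of independent signs with mean $p_l$.
   * Put $\Xi_l=V_l(\chi_l-p_l)$ if block $l$ is good, and $\Xi_l=0$ otherwise.
   * Put $r_{l+1}=\Xi_l$, except that $r_1=\Xi_0+U$.
6. Return the bulk together with the member of each pair indicated by its sign.

**Lemma 2.2.** *Let $L=\lceil(2\kappa+3)\log_2n\rceil$ with $n$ large. Suppose $\|k\|_1\le n^\kappa$ on $\Lambda$ and $m\le c_\kappa b^2/(n\log n)$. The output $x_1,\dots,x_n$ satisfies:*

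1. *With probability at least $1-n^{-\kappa-2}$, we have $|\sum_ie_k(x_i)|\le n^{-\kappa}$ for all $k\in\Lambda$.*
2. *If $g$ is measurable, $|g|\le1$ and $\int g=0$, then $\mathbb E|\sum_ig(x_i)|^2\le Cn$, with $C$ absolute.*

An independent sample in high dimension has no nearby pairs. However, each point of the ideal rule is one of only two uniform candidates. This suffices to find the output in an independent sample, with its distribution preserved up to a factor of two.

**Lemma 2.3 (Transfer to independent samples).** *Let $\mathcal X$ be finite, $n'\ge2$ and $\delta\in(0,1)$. Let $(X_i^+,X_i^-)$, $i\le n'$, be independent pairs with each $X_i^\pm$ uniform on $\mathcal X$. Let $X_i\in\{X_i^+,X_i^-\}$ be chosen in any way. Suppose*

$$N'\ge1536\,n'\log_2(n'/\delta),\qquad|\mathcal X|\ge\max\{N',8n'^2\}.$$

*There is a randomized procedure that, given $N'$ independent uniform elements of $\mathcal X$, either fails or returns a set of $n'$ of them. It fails with probability at most $2\delta$. It returns each set $S$ with probability at most $2\Pr(\{X_1,\dots,X_{n'}\}=S)$.*

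### 2.3 Reaching $1/n$ in Polynomial Time

The procedure in Lemma 2.3 is not efficient. For an efficient rule we use the halving scheme of [BJ25, CJK25], with Fourier features in place of dyadic boxes.

**Proposition 2.4.** *A polynomial-time rule selects $n$ distinct points from fewer than $2n^2$ samples so that, for every $\delta>0$,*

$$\mathbb E\,\mathsf{err}(A,f)^2\le C_\delta n^{\delta-2}\sum_{k\ne0}|\widehat f(k)|^2\min\{H(k),n\}.$$

## 3 Functions with Low Effective Dimension

Fix $s\ge1$. In the *superposition* case, let $\mathcal F$ consist of sums of functions of at most $s$ variables, and put $D=d^s$. In the *truncation* case, let $\mathcal F$ consist of functions of $x_1,\dots,x_s$, and put $D=1$. Write $\|\cdot\|_{\alpha,0}$ for the unweighted seminorm.

**Corollary 3.1.** *In either case, for $\alpha>0$ and $\varepsilon\in(0,1)$, a rule selects $n\geq 2$ distinct points from $\lfloor(1+\varepsilon)n\rfloor$ samples with*

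$$\mathbb E\,\mathsf{err}(A,f)^2\le\frac{C_{s,\alpha,\varepsilon}}n\inf_{f=f_1+f_2,\ f_2\in\mathcal F}\left\{\sigma(f_1)^2+\Big(\frac{D\log^{s+4}n}{n}\Big)^{2\alpha}\|f_2\|_{\alpha,0}^2\right\}.$$

**Remark 3.2.** Up to logarithms, $\alpha=1/2$ gives the effective-dimension bounds of [CJK25]. For $\alpha>1/2$, a polynomial-time rule meeting the superposition bound would satisfy Theorem 1.2(a), already for $s=1$. So low superposition dimension does not remove the barrier.

## 4 The Computational Barrier

### 4.1 From Selection to Short Lattice Vectors

In the *short integer solution* problem (SIS), one is given a uniform matrix over $\mathbb Z_q$ with $m$ rows. The task is to find a nonzero integer vector of length at most $\ell$ in its kernel modulo $q$.

**Theorem 4.1** ([GPV08, Proposition 5.7], building on [Ajt96, MR07]). *Let $q$, $\ell$ and the number of columns be polynomially bounded in $m$, with $q$ prime and $q/(\ell\sqrt{m\log m})\to\infty$. Suppose a randomized polynomial-time algorithm solves SIS with non-negligible probability. Then SIVP in dimension $m$ can be approximated within $\ell\cdot\widetilde O(\sqrt m)$ in randomized polynomial time.*

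The reduction hides each matrix entry in the fractional part of a sum of cosines. The multiplicities of the selected points then form most of a short kernel vector.

**Proposition 4.2.** *Let $q\ge11$ be prime, $d=mw$ and $2^w\ge100Nmq$. Suppose a rule with pool size $N$ has root-mean-square error at most $\theta/n$ on each $\cos2\pi x_j$. Then SIS with $m$ rows, $m+N$ columns and*

$$\ell=\sqrt m\,(3qw\theta+2n)$$

*can be solved with probability at least $1/2$, using one call to the rule and $\mathrm{poly}(n,N,d,q)$ further time.*

**Remark 4.3.** The proof also works with $x_j-\frac12$ in place of $\cos2\pi x_j$. The barrier therefore applies to the usual non-periodic weighted Sobolev spaces with polynomially decaying weights, whatever their smoothness.

### 4.2 From Short Lattice Vectors to Selection

Conversely, real weights that cancel the low frequencies are easy to compute. Short lattice vectors let us round these weights to multiples of $1/n$ while keeping the cancellation.

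**Proposition 4.4.** *Suppose SIVP can be approximated within $M^c$ in randomized polynomial time, where $c$ is a positive integer. Then a polynomial-time rule with pool size $n$ attains the exponent $\min\{\alpha,a\}/(96(c+3))$ for all $\alpha,a$ simultaneously. It keeps at least $n-n^{3/4}$ samples with multiplicity one.*

## 5 Discussion

Under the standard assumption on SIVP, efficient selection from independent samples cannot match higher-order QMC in high dimension, although a random sample contains rules of the optimal order. Two changes to the model avoid the obstruction. One is to allow unequal weights; see [NSU26] for exact positive rules on random nodes. The other is to allow coupled samples, since Algorithm 1 itself runs in polynomial time.

Two questions remain open. We do not know whether (b)⇒(c) holds for rules that return distinct points. Also, our hardness proof takes $d$ to be a small power of $n$. It says nothing about fixed dimension or exponentially decaying weights.

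## References

[Ajt96] M. Ajtai. Generating hard instances of lattice problems. STOC 1996.

[ALS21] R. Alweiss, Y. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC 2021.

[Ban93] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. Math. Ann. 296, 1993.

[BDGL18] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC 2018.

[Bel23] T. Bell. The Park–Pham theorem with optimal convergence rate. Electron. J. Combin. 30, 2023. arXiv:2210.03691.

[BJ25] N. Bansal, H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause. SODA 2025.

[CJK25] J. Chen, H. Jiang, N. Kirk. High-dimensional quasi-Monte Carlo via combinatorial discrepancy. arXiv:2508.18426.

[DFGR19] R. Dwivedi, O. Feldheim, O. Gurel-Gurevich, A. Ramdas. The power of online thinning in reducing discrepancy. Probab. Theory Related Fields 174, 2019.

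[DGS22] J. Dick, T. Goda, K. Suzuki. Component-by-component construction of randomized rank-1 lattice rules achieving almost the optimal randomized error rate. Math. Comp. 91, 2022.

[DM24] R. Dwivedi, L. Mackey. Kernel thinning. J. Mach. Learn. Res. 25, 2024.

[EJJ26] E. Ezeunala, A. V. Jha, H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause II: $(1+\varepsilon)n$ samples suffice. arXiv:2609.10921.

[FKNP21] K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. Ann. of Math. 194, 2021.

[GPV08] C. Gentry, C. Peikert, V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC 2008 (full version).

[HSSZ24] C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. J. Amer. Statist. Assoc. 119, 2024.

[KKNU19] P. Kritzer, F. Kuo, D. Nuyens, M. Ullrich. Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. J. Approx. Theory 240, 2019.

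[LLL82] A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. Math. Ann. 261, 1982.

[MR07] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput. 37, 2007.

[NSU26] S. Neumayer, M. Schäfer, T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

[PP24] J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. J. Amer. Math. Soc. 37, 2024.

[SW98] I. Sloan, H. Woźniakowski. When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? J. Complexity 14, 1998.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.

[VV25] N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517.

## A Appendix

### A.1 Proofs of results in Section 2

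**Matrix concentration.** We use the matrix Chernoff bound [Tro12] in the following form. Consider independent positive semidefinite $m\times m$ matrices of norm at most $\tau$, whose sum has mean between $\mu_-I$ and $\mu_+I$. The sum lies between $\frac12\mu_-I$ and $2\mu_+I$, except with probability $2m\,e^{-\mu_-/(8\tau)}$.

**Random shifts.** Given a rule, add one uniform shift $\Delta$ to the whole pool, run the rule, and return the corresponding original samples. The shifted pool is independent of $\Delta$. Thus the new output is $A-\Delta$, where $A$ has the law of the old output and is independent of $\Delta$. Integrating over $\Delta$ shows that the new rule is unbiased, and Parseval's identity gives

$$\mathbb E\,\mathsf{err}(A-\Delta,f)^2=\sum_{k\ne0}|\widehat f(k)|^2\;\mathbb E|\mathsf{err}(A,e_k)|^2. \tag{3}$$

So for upper bounds it suffices to treat one frequency at a time.

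The shift preserves polynomial running time. Given the pool, polynomially many bits determine the required leading bits of the shifted samples, except with exponentially small probability. That event adds an exponentially small multiple of $\sigma(f)^2$ to (3).

#### A.1.1 Proof of Lemma 2.2

By (2), $W_0=I$ and $W_l\preceq W_{l-1}\preceq2W_l$.

**The blocks are good.** For $i\in B_l$, the two coordinates of $v_i$ belonging to $\pm k$ are

$$\sin(2\pi t_i\langle k,\omega\rangle)\cdot\sqrt2\,\big(-\sin2\pi\langle k,y_i\rangle,\ \cos2\pi\langle k,y_i\rangle\big).$$

The first factor has absolute value at most $2\pi w_l(k)$. Its mean square is at least $c_0w_l(k)^2$, by the definition of $c_0$. Averaging over $y_i$ shows that $\mathbb Ev_iv_i^\top$ is diagonal. Therefore

$$|W_l^{-1}v_i|^2\le4\pi^2m,\qquad c_0W_l^2\preceq\mathbb Ev_iv_i^\top\preceq4\pi^2W_l^2 .$$

By matrix Chernoff, each block is good except with probability $2me^{-cb/m}$.

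For a good block, $V_lK_l=I$ and $\|W_lG_l^{-1}W_l\|\le C/b$. Let $h_i$ be the row of $K_l$ indexed by $i$. Whether or not the block is good,

$$\|K_lW_l\|^2\le C/b,\qquad|W_lh_i|\le C\sqrt m/b. \tag{4}$$

These matrices depend only on the pairs in block $l$.

**Clipping is unlikely.** The vector $r_0$ is independent of block $0$. It is a sum of at most $n$ independent centered vectors, each with covariance at most $I$ and length at most $\sqrt m$. The vector $U$ has the same form and is independent of block $1$.

For $i\in B_0\cup B_1$, (4) gives $|h_i|\le C\sqrt m/b$. Condition on the block containing $i$. Then $\langle h_i,r_0\rangle$ for $i\in B_0$, and $\langle h_i,U\rangle$ for $i\in B_1$, have variance at most $Cnm/b^2$ and summands at most $Cm/b$. By Bernstein's inequality, each exceeds $1/2$ in absolute value with probability at most $2e^{-cb^2/(nm)}$.

Next let $i\in B_l$ with $l\ge1$. Condition on the bulk, all pairs, and the signs before stage $l-1$. If block $l-1$ is not good, then $\Xi_{l-1}=0$. Otherwise $\langle h_i,\Xi_{l-1}\rangle$ is a linear combination of independent centered signs. Its squared coefficients sum to

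$$h_i^\top G_{l-1}h_i\le Cb|W_lh_i|^2\le Cm/b .$$

By Hoeffding's inequality, it exceeds $1/2$ in absolute value with probability at most $2e^{-cb/m}$.

Let $\mathcal E$ be the event that all blocks are good and no entry is clipped. Since $b\le n$, a union bound gives

$$\Pr(\mathcal E^c)\le Cn^2e^{-cb^2/(nm)}\le n^{-\kappa-2},$$

provided $c_\kappa$ is small enough.

**Part 1.** On $\mathcal E$ we have $V_l\chi_l=-r_l+\Xi_l$. The sum therefore telescopes:

$$\sum_i\Phi(x_i)=r_0+U+\sum_{l=0}^L(-r_l+\Xi_l)=\Xi_L .$$

For $k\in\Lambda$, it follows from (2) that

$$\Big|\sum_ie_k(x_i)\Big|\le4\pi b\,w_L(k)\le8\pi n^{\kappa+2}2^{-L}\le n^{-\kappa}.$$

**Part 2.** We may assume that $g$ is real. Let $g_l$ be the vector with entries $\frac12(g(x_i^+)-g(x_i^-))$, $i\in B_l$, and put $a_l=K_l^\top g_l$. Then $a_l$ depends only on block $l$, and $|W_la_l|\le C$ by (4).

Let $T$ be the sum of $g$ over the bulk plus the sum of the pair averages of $g$. On $\mathcal E$,

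$$\sum_ig(x_i)=T+\sum_{l=0}^L\langle g_l,\chi_l-p_l\rangle-\langle a_0,r_0\rangle-\langle a_1,U\rangle-\sum_{l=1}^L\langle a_l,\Xi_{l-1}\rangle .$$

We bound the five terms on the whole probability space. By independence, $T$, $\langle a_0,r_0\rangle$ and $\langle a_1,U\rangle$ each have second moment at most $Cn$.

Given the bulk and all pairs, both remaining sums are martingales. Their increments have conditional second moments at most $b$ and $Cb|W_{l-1}a_l|^2\le Cb$, respectively. So these sums also have second moment at most $Cn$. Finally, $\mathcal E^c$ contributes at most $n^2\Pr(\mathcal E^c)\le1$. ∎

#### A.1.2 Proof of Lemma 2.3

A family $\mathcal H$ of subsets of $\mathcal X$ is *$q$-small* if there is a family $\mathcal G$ with $\sum_{T\in\mathcal G}q^{|T|}\le1/2$ such that every member of $\mathcal H$ contains a member of $\mathcal G$. We use Bell's form of the Park–Pham theorem.

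**Theorem A.1** ([Bel23, Theorem 3]). *Suppose $\mathcal H$ is not $q$-small and its members have size $n'\geq 2$. Include each element of $\mathcal X$ independently with probability $p=48q\log_2(n'/\delta)\le1$. The resulting set contains a member of $\mathcal H$ with probability greater than $1-\delta$.*

For sets $S$ of size $n'$, put $\nu(S)=\Pr(\{X_1,\dots,X_{n'}\}=S)$. Candidates from different pairs coincide with total probability at most $2n'^2/|\mathcal X|$. Thus $\nu$ has mass at least $3/4$.

If the output contains a set $T$, then its elements occur in distinct pairs. By independence of the pairs,

$$\nu\{S:S\supseteq T\}\le(2n'/|\mathcal X|)^{|T|}.$$

**Large families meet the pool.** Suppose $\nu(\mathcal H)\ge1/4$, and put $q=8n'/|\mathcal X|$. Let $\mathcal G$ be a family such that every member of $\mathcal H$ contains a member of $\mathcal G$. Either $\emptyset\in\mathcal G$, or

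$$\sum_{T\in\mathcal G}q^{|T|}\ge4\sum_{T\in\mathcal G}\nu\{S:S\supseteq T\}\ge1 .$$

In both cases the sum exceeds $1/2$, so $\mathcal H$ is not $q$-small.

Draw a Poisson number of uniform samples, with mean $N'/2$. Each element appears independently with probability

$$1-e^{-N'/(2|\mathcal X|)}\ge N'/(4|\mathcal X|)\ge p .$$

The number drawn exceeds $N'$ with probability at most $e^{-N'/6}\le\delta$. By Theorem A.1, a pool of $N'$ samples contains a member of $\mathcal H$ with probability at least $1-2\delta$.

**Preserving the distribution.** We use a flow argument, as in Strassen's coupling theorem. Join a source to each possible pool, with capacity equal to the probability of that pool. Join each pool to every $n'$-set it contains, with infinite capacity. Join each set $S$ to a sink, with capacity $2\nu(S)$.

Consider a finite cut. Let $\mathcal A$ be the collection of pools on its source side, and let $\mathcal N$ be the family of $n'$-sets contained in these pools. The cut has capacity at least $1-\Pr(\mathcal A)+2\nu(\mathcal N)$.

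If $\nu(\mathcal N)\ge1/2$, this is at least $1$. Otherwise the complement of $\mathcal N$ has mass at least $1/4$, and no pool in $\mathcal A$ contains a member of it. In that case $\Pr(\mathcal A)\le2\delta$.

There is therefore a flow of value at least $1-2\delta$. Given a pool, return $S$ with probability equal to the flow from that pool to $S$, divided by the probability of the pool. Fail with the remaining probability. ∎

#### A.1.3 Proof of Theorem 2.1

If $\Lambda$ is empty, use MC. Otherwise take $L$ as in Lemma 2.2, $\delta=n^{-\kappa-2}$ and $b=\lfloor c\varepsilon n/\log^2n\rfloor$. Choose $c=c(\kappa)$ so that $1536n'\log_2(n'/\delta)\le\varepsilon n$. The hypothesis on $|\Lambda|$ then implies that of Lemma 2.2.

Partition $\mathbb T^d$ into cubes of side $1/\lceil n^{2\kappa+2}\rceil$, and let $\mathcal X$ be the set of these cells. Keep the first $n-n'$ samples as the bulk. At least $\varepsilon n$ samples remain.

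Condition Algorithm 1 on the cells occupied by its bulk. Its pairs remain independent, with uniform marginals. Apply Lemma 2.3 to the cells of its other $n'$ output points and to the cells of the remaining samples. From each returned cell, select the first remaining sample that lies in it. On failure, select the first $n'$ remaining samples.

Fix $k\ne0$, and let $g_k$ be obtained by averaging $e_k$ over each cell. Then $|g_k|\le1$ and $\int g_k=0$. Since $g_k$ is constant on cells, Lemma 2.3 gives

$$\mathbb E\Big|\sum_{x\in A}g_k(x)\Big|^2\le2\,\mathbb E\Big|\sum_ig_k(x_i)\Big|^2+2n^{-\kappa}, \tag{5}$$

where the $x_i$ are the output of Algorithm 1.

The selection depends on the samples only through their cells. Given all cells and the selected indices, the selected points are therefore independent and uniform in their cells. Hence

$$\mathbb E\Big|\sum_{x\in A}e_k(x)\Big|^2\le\mathbb E\Big|\sum_{x\in A}g_k(x)\Big|^2+n\|e_k-g_k\|_\infty^2 .$$

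By (5) and Lemma 2.2(2), this is at most $Cn$ for every $k\ne0$.

For $k\in\Lambda$, we have $\|e_k-g_k\|_\infty\le2\pi n^{-\kappa-2}$. Lemma 2.2(1) then gives $\mathbb E|\sum_ig_k(x_i)|^2\le5n^{-\kappa}$, so $\mathbb E|\sum_{x\in A}e_k(x)|^2\le13n^{-\kappa}$. Divide by $n^2$ and apply (3). ∎

#### A.1.4 Proof of Proposition 2.4

Given vectors $b_i$ of length at most $1$, the Gram–Schmidt walk [BDGL18] finds in polynomial time random signs $\chi_i$ such that

$$\mathbb E\exp\Big\langle\theta,\sum_i\chi_ib_i\Big\rangle\le e^{20|\theta|^2}\qquad\text{for all }\theta .$$

In particular, this sum is centered and has covariance at most $40I$.

The set $\Lambda_n$ can be enumerated in polynomial time. Put $Z=\sum_{k\in\Lambda_n}1/H(k)$, so that $1\le Z\le C_\delta n^\delta$ by (1). Obtain $\Psi$ from the feature map of $\Lambda_n$ by multiplying the coordinates for $\pm k$ by $(ZH(k))^{-1/2}$. Then $|\Psi|=1$.

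Start with $n2^{\lceil\log_2n\rceil}$ samples. When $n_t>n$ points remain, group them into pairs $(x_i^+,x_i^-)$. Run the walk on

$$b_i=\big(\mathbf 1_i,\ \Psi(x_i^+)-\Psi(x_i^-)\big)/\sqrt5,$$

where $\mathbf 1_i$ is the $i$th unit vector, and keep the points indicated by the signs. Polynomially small rounding errors in $\Psi$ are harmless.

The average of $e_k$ changes by $n_t^{-1}\sum_i\chi_i(e_k(x_i^+)-e_k(x_i^-))$, which has conditional mean zero. The unit-vector coordinates bound its second moment by $C/n_t$. For $k\in\Lambda_n$, the other coordinates bound it by $CZH(k)/n_t^2$.

The initial mean-square error is at most $n^{-2}$. Summing the martingale increments gives $\mathbb E|\mathsf{err}(A,e_k)|^2\le CZ\min\{H(k),n\}/n^2$ for every $k\neq 0$. Apply (3). ∎

#### A.1.5 Proof of Theorem 1.1, parts 1 and 2

**Attainability.** Fix $\delta\in(0,1)$. Apply Theorem 2.1 to $\Lambda_R$ with $R=n^{1-\delta}$ and $\kappa=2\beta+2$. This is allowed for large $n$, because $|\Lambda_R|\le C_\delta n^{1-\delta^2}$. By (1),

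$$\mathbb E\,\mathsf{err}(A,f)^2\le Cn^{-1-2\beta(1-\delta)}\|f\|_{\alpha,a}^2 .$$

For bounded $n$, use MC. Thus $\rho^*\ge\beta+\frac12$.

Part 2 follows from Proposition 2.4, (1) and the inequality $\min\{H,n\}H^{-2\beta}\le\max\{1,n^{1-2\beta}\}$ for $H\ge1$.

**The limit from smoothness.** The Fejér kernel $F(t)=\sum_{|h|<2n}(1-\frac{|h|}{2n})e^{2\pi iht}$ is nonnegative, and $F(0)=2n$. Summing $F(x_1-x_1')$ over $x,x'\in A$ gives

$$\sum_{0<|h|<2n}\Big|\sum_{x\in A}e^{2\pi ihx_1}\Big|^2\ge n^2 .$$

For some $0<h<2n$, one of $\cos2\pi hx_1$ and $\sin2\pi hx_1$ therefore has mean-square error at least $1/(8n)$. Its seminorm is at most $(2n)^\alpha$, so $\rho^*\le\alpha+\frac12$.

**The limit from the weights.** Let the pool be $Z_1,\dots,Z_N$. Fix nonnegative integers $z_i$ with sum $n$, and put $Y_j=\sum_iz_i\cos2\pi Z_{ij}$. The $Y_j$ are independent, with $\mathbb EY_j^2\ge n/2$ and $\mathbb EY_j^4\le3(\mathbb EY_j^2)^2$.

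The Paley–Zygmund inequality gives $\Pr(Y_j^2\ge n/4)\ge1/12$. By Chernoff's bound, at least $d/24$ of these events occur, except with probability $e^{-d/96}$.

There are at most $N^n$ choices of $z$. If $N\le(nd)^c$, take $d=\lceil C_1n\log n\rceil$ with $C_1=C_1(c)$ large. Then $N^ne^{-d/96}\le1/2$ for large $n$. For any rule, some $\cos2\pi x_j$ consequently has mean-square error at least $1/(192n)$. Its seminorm is at most $d^a$, so $\rho^*\le a+\frac12$. ∎

### A.2 Proof of the result in Section 3

Put $R=cn/(D\log^{s+4}n)$. Let $\Lambda$ consist of the nonzero frequencies occurring in $\mathcal F$ that satisfy $\prod_{j:k_j\ne0}|k_j|\le R$. If $R<1$, this set is empty. Otherwise the standard hyperbolic-cross count gives $|\Lambda|\le C_sDR\log^{s-1}(2R)$, and $\|k\|_1\le sR$ on $\Lambda$.

For small $c$ and large $n$, Theorem 2.1 applies with $\kappa=2\alpha+1$. It bounds the mean-square errors of $f_1$ and $f_2$ by $C\sigma(f_1)^2/n$ and $CR^{-2\alpha}\|f_2\|_{\alpha,0}^2/n$. Linearity of the error proves Corollary 3.1. For bounded $n$, use MC. ∎

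### A.3 Proofs of results in Section 4

#### A.3.1 Proof of Proposition 4.2

Write the SIS matrix as $[\mathbf M_1\mid\mathbf M_2]$, with $\mathbf M_1$ square. It is invertible except with probability $1/(q-1)\le1/10$. Conditional on this, $\mathbf A=\mathbf M_1^{-1}\mathbf M_2$ is uniform in $\mathbb Z_q^{m\times N}$.

**Encoding the matrix.** For $y\in\mathbb T^w$, put $g(y)=\sum_{j\le w}\cos2\pi y_j$. Define the *label* of $y$ to be $\lfloor qg(y)\rfloor\bmod q$.

For uniform $y_j$, the variable $\cos2\pi y_j\bmod1$ has density at least $2/\pi>1/2$. Its law is thus a mixture that gives weight $1/2$ to the uniform law. It follows that $g(y)\bmod1$, and hence the label, is within total variation $2^{-w}$ of uniform. In particular, each label has probability at least $1/(2q)$.

For every entry $\mathbf A_{ri}$, draw $y_{ri}$ uniformly conditional on having that label. Rejection sampling takes at most $2q$ trials in expectation. Polynomially many bits determine the label except with exponentially small probability, since the summands of $g$ have arcsine distributions. We can therefore impose a polynomial time limit that is exceeded with probability at most $1/100$.

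Put $Z_i=(y_{1i},\dots,y_{mi})\in\mathbb T^d$. The pool $(Z_i)_{i\le N}$ is within total variation $Nm2^{-w}\le1/100$ of an independent uniform pool.

**Decoding a solution.** Run the rule, and let $z\in\mathbb Z_{\ge0}^N$ record its multiplicities. Put $Y_r=\sum_iz_ig(y_{ri})$. For a uniform pool, the error bound and the triangle inequality give $\mathbb EY_r^2\le w^2\theta^2$. So $|Y|\le3w\theta\sqrt m$ with probability at least $8/9$.

Define $E\in\mathbb Z^m$ by $E_r=\sum_iz_i\lfloor qg(y_{ri})\rfloor$. Then $E\equiv\mathbf Az\pmod q$ and $|E_r-qY_r|\le n$.

The vector $(-E,z)$ lies in the kernel of $[\mathbf M_1\mid\mathbf M_2]$ modulo $q$. It is nonzero because $\sum_iz_i=n$. Its length is at most $q|Y|+n\sqrt m+n\le\ell$. The failure probabilities add up to less than $1/2$. ∎

#### A.3.2 Proof of Proposition 4.4

We may assume that $n$ is large. For an integer $R$, put $P=450R^4$ and $M=P^6$. Choose the largest $R$ with $4M^{c+3}\le n^{1/4}$, so that $R\asymp n^{1/(96(c+3))}$.

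Let $\Phi$ be the feature map of $\Lambda_R$. Its dimension is $m\le P$, and (2) gives $1\le|\langle k,\omega\rangle|\le P$ on $\Lambda_R$. Put $\tau=1/(400\sqrt P)$.

The first step is to show that trigonometric polynomials cannot be nearly integer-valued up to a constant. The bound does not deteriorate as their amplitude grows.

**Lemma A.2.** *Let $x,x'$ be independent and uniform, and let $|\theta|\ge1/(4\sqrt P)$. Then*

$$\Pr\Big(\mathrm{dist}\big(\langle\theta,\Phi(x)-\Phi(x')\rangle,\mathbb Z\big)>4\tau\Big)\ge\frac1{36P^{5/2}} .$$

*Proof.* Fix $x'$ and put $g=\langle\theta,\Phi\rangle$. Since $\int g^2=|\theta|^2$ and $g^2\le P|\theta|^2$, a uniform $y$ satisfies $|g(y)|\ge\lambda:=|\theta|/\sqrt2$ with probability at least $1/(2P)$.

Fix such a $y$. On $[0,1]$, the function $t\mapsto g(y+t\omega)$ has mean zero and Lipschitz constant at most $2\pi P^{3/2}|\theta|$. Its range therefore contains an interval of length $\lambda$.

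The points of this interval within $4\tau$ of $g(x')+\mathbb Z$ have measure at most $8\tau(\lambda+1)\le\lambda/2$. By the Lipschitz bound, the preimage of the remaining points has measure at least

$$\frac{\lambda/2}{2\pi P^{3/2}|\theta|}\ge\frac1{18P^{3/2}} .$$

Since $y+t\omega$ is uniform for uniform $y$ and $t$, the lemma follows. ∎

**A real solution.** Put $h=\lfloor n^{3/4}/(2M)\rfloor$, so that $h\ge\sqrt n\ge2M^{c+3}$. Keep $n-2hM$ samples as the bulk. Arrange $2M$ further samples into pairs $(x_i^+,x_i^-)$. Let $V$ have columns $v_i=\Phi(x_i^+)-\Phi(x_i^-)$, and put

$$r=\sum_{x\in\rm bulk}\Phi(x)+h\sum_{i\le M}\big(\Phi(x_i^+)+\Phi(x_i^-)\big).$$

We have $|v_i|\le2\sqrt P$ and $\mathbb Ev_iv_i^\top=2I$. By matrix Chernoff and Hoeffding's inequality, except with probability $O(e^{-P})$,

$$VV^\top\succeq MI,\qquad\|r\|_\infty\le\sqrt n\,P+hP^4\le2hP^4 .$$

Then $z^0=-V^\top(VV^\top)^{-1}r$ satisfies $Vz^0=-r$ and $\|z^0\|_\infty\le4h/P\le h/2$.

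**The lattice.** We scale the linear constraints by a large factor, as in the classical use of lattice reduction for integer relations [LLL82]. Let

$$\mathbf B=I+2^PV^\top V,\qquad\mathcal L=\mathbf B\mathbb Z^M .$$

The dual lattice is $\mathcal L^*=\mathbf B^{-1}\mathbb Z^M$. We claim that, except with probability $e^{-P}$, every nonzero vector of $\mathcal L^*$ is longer than $\tau$.

The shell $1/(4\sqrt P)\le|\theta|\le2^{2P}$ has a net of mesh $\tau/(2\sqrt P)$ with $e^{O(P^2)}$ points. Apply Lemma A.2 to each net point and to the $M$ independent pairs. Except with probability

$$\exp\big(O(P^2)-M/(36P^{5/2})\big)\le e^{-P},$$

every $\theta$ in the shell has an index $i$ with

$$\mathrm{dist}(\langle\theta,v_i\rangle,\mathbb Z)>3\tau. \tag{6}$$

Suppose now that $y\in\mathcal L^*$ and $0<|y|\le\tau$. Put $\theta=2^PVy$. The nonzero integer vector $\mathbf By$ has entries $y_i+\langle\theta,v_i\rangle$. Thus every $\langle\theta,v_i\rangle$ is within $\tau$ of an integer, and at least one has absolute value at least $1-\tau$. This gives $|\theta|\ge1/(4\sqrt P)$. Also $|\theta|\le2^P\cdot2\sqrt{PM}\,\tau\le2^{2P}$. So $\theta$ lies in the shell and violates (6), which proves the claim.

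Banaszczyk's transference theorem [Ban93] states that $\lambda_M(\mathcal L)\lambda_1(\mathcal L^*)\le M$, where $\lambda_1$ is the length of a shortest nonzero vector. Hence $\lambda_M(\mathcal L)\le M/\tau$.

**Rounding.** Run the SIVP algorithm $P$ times and retain the best valid output. Except with probability $3^{-P}$, this gives $M$ independent lattice vectors of length at most $M^{c+1}/\tau$. Express $\mathbf Bz^0$ in these vectors and round the coefficients to integers. We obtain $z\in\mathbb Z^M$ with

$$|\mathbf B(z-z^0)|\le M^{c+2}/(2\tau)\le M^{c+3}.$$

Since $\mathbf B\succeq I$, we have $|z-z^0|\le M^{c+3}\le h/2$, and so $\|z\|_\infty\le h$. Moreover,

$$2^P|V(z-z^0)|^2\le\langle z-z^0,\mathbf B(z-z^0)\rangle\le M^{2c+6}\le n^2 .$$

Return the bulk together with $h+z_i$ copies of $x_i^+$ and $h-z_i$ copies of $x_i^-$. This multiset has $n$ points, and

$$\Big|\sum_{x\in A}\Phi(x)\Big|=|r+Vz|=|V(z-z^0)|\le n2^{-P/2}.$$

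If the construction does not produce valid multiplicities, return the whole pool.

To obtain a rational basis, the algorithm replaces each value of $\Phi$ by a rational vector within distance $2^{-3P}$. This changes $\langle\theta,v_i\rangle$ by $O(2^{-P})<\tau$ throughout the shell, so (6) still gives the contradiction. The bound $\|z^0\|_\infty\le h/2$ also persists, and the final sum changes by at most $n2^{-3P}$. All computations take polynomial time.

Thus $\mathbb E|\mathsf{err}(A,e_k)|^2=O(2^{-P})$ on $\Lambda_R$. For other $k$ it is at most $1$. After a random shift, (1) and (3) give

$$\mathbb E\,\mathsf{err}(A,f)^2\le\big(O(2^{-P})+R^{-2\beta}\big)\|f\|_{\alpha,a}^2 .$$

The choice of $R$ gives the stated exponent. ∎

#### A.3.3 Proof of Theorem 1.2 and of Theorem 1.1, part 3

**(a)⇒(b).** For large $m$, take $w=m$, $d=m^2$ and $n=m^B$. Choose the constant integer $B$ so that $\theta:=Cd^{\,c}n^{-\eta}\le m^{-4}$. Choose a prime $q\in[nm^3,2nm^3]$.

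Both $N$ and $q$ are polynomial in $m$, so $2^w\ge100Nmq$ for large $m$. Proposition 4.2 solves SIS in polynomial time with $\ell=8n\sqrt m$. Since $q/\ell\ge m^{5/2}/8$, Theorem 4.1 applies. It approximates SIVP within $m^{B+2}$ for all large $m$. Bounded dimensions are handled by [LLL82], after increasing the exponent.

**(b)⇒(c).** This is Proposition 4.4.

**(c)⇒(a).** Choose $\alpha,a$ with $\rho^{\rm poly}(\alpha,a)>1$. Since $\|\cos2\pi x_j\|_{\alpha,a}\le d^a$, a polynomial-time rule attaining an exponent above $1$ satisfies (a). This proves Theorem 1.2.

The last argument shows that $\rho^{\rm poly}(\alpha,a)>1$ for even one pair $(\alpha,a)$ implies (a). So if SIVP is not easy, then $\rho^{\rm poly}\le\min\{1,\rho^*\}$ for all $\alpha,a$, and equality holds in part 2 of Theorem 1.1. If SIVP is easy, then (c) makes that inequality strict for large $\alpha$ and $a$. ∎
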